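# An elementary proof of convergence for the `windowEM` algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Wiuf and Rasmussen for the `windowEM` algorithm with infinitely many data blocks. The displacement of a reference point is absorbed into the Lipschitz constant, which reduces convergence to the finiteness of one scalar series. That series is then handled by taking a single expectation. Neither an ergodic theorem nor the Borel–Cantelli lemma is used. Examples show that the printed theorem overstates what is true of the limit distributions, and we supply conditions that restore these claims. The theorems for finitely many blocks are derived from one comparison inequality.

**Keywords:** EM algorithm, Random iteration, Convergence, Contraction

**MSC Classification:** 60G10, 62F12

**Contents**

1. Introduction
2. The `windowEM` algorithm
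3. Examples
4. Convergence

## 1 Introduction

The subject of this paper is the convergence of `windowEM`, a variant of the EM algorithm that processes the data in blocks and averages the $w$ most recent block updates. The algorithm originates in genomics [12]. Its theory is due to Wiuf and Rasmussen [14], who treat two regimes for the number of blocks $B$:

- $B<\infty$, where the estimates converge to fixed points [14, Theorems 8 and 9], and
- $B=\infty$, where they approach a stationary ergodic process [14, Theorem 10].

We regard Theorem 10 as the main result, but give proofs for both regimes.

In [14], Theorem 10 is obtained by citing Elton's theorem on stationary sequences of Lipschitz maps [6], in the form given in [4]; see also [2]. The work lies in that theorem. The shortest proofs of it that we know are those of Györfi, Lovas and Rásonyi [9] and of Figliaggi, Matias and Pereira [7]. They bound each increment of the backward iteration by a Lipschitz constant times a displacement, and then take three steps. The subadditive ergodic theorem shows that the first factor decays exponentially. The Borel–Cantelli lemma shows that the second grows subexponentially. Finally, the two rates are compared beyond a random index.

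Those proofs cover any negative Lyapunov exponent, which is more than is needed here. Under the hypothesis of Theorem 10, Birkhoff's theorem can replace the subadditive theorem [13, Lemmas 2.1 and 2.4], but the three steps remain. Proofs based on Markov operators, such as [10], require independent maps and do not apply.

Our proof omits all three steps. If $L$ is the Lipschitz constant and $D$ the displacement, then $K=L+\epsilon(1+D)$ still has negative mean logarithm for small $\epsilon$. One inequality in terms of $K$ gives both convergence and independence of the initial value, provided a scalar series is finite. Its finiteness follows directly from the definition of ergodicity. The only limit theorems used are monotone and bounded convergence, and the entire argument is contained in Lemmas 2 and 3.

Several ingredients are old. Summing the increments of a backward iteration is classical [5, 6]. Replacing $L$ by $L+\epsilon$ is a standard device; see the proof of [13, Theorem 2.10]. The statement of Lemma 2 is a special case of a result of Brandt [3]. Its proof adapts, with sums in place of maxima, the expectation argument used for Loynes' construction in queueing theory [1, 11] and in Garsia's proof of the maximal ergodic theorem [8]. What we have not seen elsewhere is the absorption of $D$ into the constant and its combination with this argument.

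Theorem 10 cannot be proved exactly as printed. It identifies the forward and backward limits, at all positions of the window, with a single integrable variable $T_\infty$. Section 3 shows that the limit law may depend on the position, that the forward and backward laws may differ, and that the mean may be infinite. We prove all the convergence, stationarity and ergodicity assertions under the hypotheses of [14], and the three remaining assertions under additional conditions.

## 2 The `windowEM` algorithm

### 2.1 The setting

Let $\Theta\subseteq\mathbb R^m$ be convex, and let $\|\cdot\|$ be any norm on $\mathbb R^m$. On $w$-tuples we use the norm $\|\zeta\|_{\max}=\max_i\|\zeta_i\|$.

Write $x_t$ for the data block used in iteration $t$, and $f_t\colon\Theta\to\Theta$ for its EM update. If $B<\infty$, then $f_{t+B}=f_t$. If $B=\infty$, the data are random and $f_t=f(x_t,\cdot)$ for a measurable function $f$. No other property of EM is needed.

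A Lipschitz self-map of $\Theta^w$ extends uniquely to the closure $\overline\Theta{}^w$, with the same constant. We make this extension throughout and take limits in the closure. This is unavoidable when $\Theta$ is not closed (Section 3.4).

### 2.2 The algorithm

From initial values $\theta_1,\dots,\theta_w$, the estimates are computed by

$$
\theta_{t+1}=\frac1w\sum_{i=t-w+1}^{t}f_{i+1}(\theta_i),\qquad t\ge w. \tag{1}
$$

Put $\theta_{t,w}=(\theta_t,\dots,\theta_{t-w+1})$. Let $S_{k,i}\colon\Theta^w\to\Theta^w$ be the map that sends $\theta_{k,w}$ to $\theta_{k+i,w}$ by $i$ steps of the recursion. Then

$$
S_{k,i+j}=S_{k+j,i}\circ S_{k,j}. \tag{2}
$$

For fixed $k\in\{1,\dots,w\}$, abbreviate $G_t=S_{k+tw,w}$. The *forward* and *backward* iterations of [14] are, respectively,

$$
S_{k,tw}=G_{t-1}\circ\dots\circ G_0,\qquad T_{k,tw}=G_0\circ\dots\circ G_{t-1}.
$$

### 2.3 Assumptions for $B=\infty$

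The hypotheses of [14, Theorem 10] are the following.

**A.** The successive $w$-tuples of data blocks form a stationary ergodic process.

**B.** The map $S_{k,w}$ is Lipschitz with a random constant $L_{k,w}$, and for some $\zeta_0\in\Theta^w$,

$$
\mathbb E(\log L_{k,w})<0,\qquad \mathbb E\big(\log\|S_{k,w}(\zeta_0)-\zeta_0\|_{\max}\big)<\infty .
$$

In B, the positive parts are integrable, and either expectation may be $-\infty$. Assumption A is stated in the form that the proof in [14] uses: it concerns the tuples, and ergodicity has its usual meaning, as in [4, Theorem 1].

As usual, we extend the stationary data to all $t\in\mathbb Z$ and let $\tau$ be the shift by $w$ blocks. Then A says that $\tau$ preserves $P$ and that its invariant events have probability 0 or 1. The same holds for $\tau^{-1}$, which has the same invariant events. The map $G_t$ is $G_0$ computed from the data shifted by $\tau^t$. The extension also defines the *iteration from the past*,

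$$
S_{k-tw,tw}=G_{-1}\circ\dots\circ G_{-t}.
$$

## 3 Examples

The examples below delimit what can be proved. Each uses a genuine EM update and satisfies A and B with $L_{k,w}=1/2$. We write $T_{k,\infty}$ for the limit of the backward iteration.

### 3.1 The position of the window

Let $w=2$. Let $x_t$ be the mean of $n_t$ observations from a normal distribution with unit variance, all observations being independent. Take $n_t=1$ for odd $t$ and $n_t=2$ for even $t$. Without latent data, the update for the mean is $f(x,\theta)=x$. Hence $S_{k,2}$ is a constant map, and

$$
T_{k,\infty}=\Big(\frac{x_{k+2}+x_{k+1}}2,\ \frac{x_{k+1}+x_k}2\Big).
$$

The forward iterates have the same law. The covariance of the two coordinates is $1/(4n_{k+1})$, so this law depends on $k$.

### 3.2 The direction of time

Let $w=1$, and model each block as two independent $N(\theta,1)$ variables, one of them latent. Then $f(x,\theta)=(x+\theta)/2$. Let the data be $x_t=(U+t)\bmod 3$, with $U$ uniform on $\{0,1,2\}$. This process is stationary and ergodic. The backward limit is

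$$
T_{1,\infty}=\sum_{j\ge1}2^{-j}x_{1+j}=\frac{4x_2+2x_3+x_4}{7},
$$

which is uniform on $\{4/7,8/7,9/7\}$. The forward iterates converge in distribution to $(4x_1+2x_0+x_{-1})/7$, which is uniform on $\{5/7,6/7,10/7\}$. The two laws have disjoint supports.

### 3.3 The mean of the limit

Let $w=1$, and let the blocks be independent single observations from a Cauchy location family, with no latent data. Then $f(x,\theta)=x$. Both limits are Cauchy distributed, so neither is integrable.

### 3.4 The boundary of the parameter space

Let $w=1$ and $\Theta=(0,\infty)$, and model each block as two independent Poisson counts with mean $\theta$, one of them latent. If all observed counts are zero, then $f_t(\theta)=\theta/2$, and the estimates converge to $0\notin\Theta$.

## 4 Convergence

### 4.1 Convergence for $B<\infty$

Assume $f_t$ is Lipschitz with constant $A_t>0$, where $A_{t+B}=A_t$. As in [14], put $C_1=\dots=C_w=1$ and, for $t\ge w$,

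$$
C_{t+1}=\frac1w\sum_{i=t-w+1}^tA_{i+1}C_i,\qquad M_t=\max\{C_t,\dots,C_{t-w+1}\}.
$$

The next result corresponds to [14, Theorems 8 and 9].

**Theorem 1** *Any two solutions of (1) satisfy*

$$
\|\theta_t-\theta'_t\|\le C_t\|\theta_{w,w}-\theta'_{w,w}\|_{\max},\qquad t\ge1, \tag{3}
$$

*so $S_{w,j}$ is Lipschitz with constant $M_{w+j}$. Assume further that $M_{w+p}<1$ for some positive multiple $p$ of $B$. Then there are $\delta>0$ and $0<\alpha<1$ such that*

$$
M_t\le\delta\alpha^t,\qquad \|S_{k,nB}(\zeta)-S_{k,nB}(\xi)\|_{\max}\le\delta\alpha^{nB}\|\zeta-\xi\|_{\max}
$$

*for $t\ge w$, $n\ge1$ and $1\le k\le B$. Moreover, as $n\to\infty$, $\theta_{k+nB}$ converges to a point of $\overline\Theta$ that does not depend on the initial values.*

*Proof* By induction, any non-negative sequence with $u_{t+1}\le\frac1w\sum_{i=t-w+1}^tA_{i+1}u_i$ for $t\ge w$ satisfies

$$
u_t\le C_t\max\{u_1,\dots,u_w\}.
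$$

The choice $u_t=\|\theta_t-\theta'_t\|$ gives (3). The choice $u_t=C_{t+p}$ is allowed by periodicity, and gives $C_{t+p}\le M_{w+p}C_t$. Hence $C_t$ and $M_t$ are $O(\alpha^t)$, with $\alpha=M_{w+p}^{1/p}$.

Choose $0\le d<B$ with $k+d\equiv w \pmod B$. By (2), $S_{k,nB}=S_{w,nB-d}\circ S_{k,d}$. As $S_{k,d}$ is Lipschitz, the bound for $S_{k,nB}$ follows.

Finally, $\theta'_t=\theta_{t+B}$ solves (1), so (3) gives $\sum_t\|\theta_{t+B}-\theta_t\|<\infty$. Thus $\theta_{k+nB}$ converges, and by (3) all solutions have the same limit. □

The definition of iterative contractivity in [14] omits the factor $\|\zeta-\xi\|_{\max}$. For bounded $\Theta$ it can be absorbed into $\delta$. Section 3.4 shows that it is needed in general.

### 4.2 Convergence for $B=\infty$

In the next two lemmas, $\tau$ is any ergodic measure-preserving map of a probability space. For a random object $X$, we write $X_n(\omega)=X(\tau^{n-1}\omega)$.

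**Lemma 2** *Let $K$ be a random variable with $K\ge\epsilon$ for a constant $\epsilon>0$, and $\mathbb E(\log K)<0$. Then $\sum_{n\ge1}K_1\cdots K_n<\infty$, $P$-a.s.*

*Proof* The partial sums $R_n$ satisfy

$$
R_n\le R_{n+1}=K\,(1+R_n\circ\tau). \tag{4}
$$

Since $\epsilon\le R_n<1+R_n\le\prod_{j\le n}(1+K_j)$, both $\log R_n$ and $\log(1+R_n)$ are integrable. Take logarithms and expectations in (4). As $\tau$ preserves $P$, we get $\mathbb E(\log R_n)\le\mathbb E(\log K)+\mathbb E(\log(1+R_n))$, that is,

$$
\mathbb E\big(\log(1+1/R_n)\big)\ge-\mathbb E(\log K)>0. \tag{5}
$$

By the equality in (4), the event $\{R_n\to\infty\}$ is invariant, so its probability is 0 or 1. If it were 1, the left side of (5) would tend to zero by bounded convergence. Hence it is 0. □

**Lemma 3** *Let $g$ be a random Lipschitz self-map of $\overline\Theta{}^w$ with constant $L$, and let $D=\|g(\zeta_0)-\zeta_0\|_{\max}$. Assume $\mathbb E(\log L)<0$ and $\mathbb E(\log D)<\infty$. Then, $P$-a.s., $g_1\circ\dots\circ g_n(\zeta)$ converges for all $\zeta$ to a limit that does not depend on $\zeta$.*

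*Proof* Put $K=L+\epsilon(1+D)$. For $\epsilon>0$ the variable $\log K$ is integrable, and it decreases to $\log L$ as $\epsilon\downarrow0$. By monotone convergence, we may fix $\epsilon>0$ with $\mathbb E(\log K)<0$.

Let $F^{(n)}=g_1\circ\dots\circ g_n$, with $F^{(0)}$ the identity. Since $L\le K$ and $D\le K/\epsilon$,

$$
\begin{aligned}
\|F^{(n)}(\zeta)-F^{(n-1)}(\zeta_0)\|_{\max}
&\le L_1\cdots L_{n-1}\big(L_n\|\zeta-\zeta_0\|_{\max}+D_n\big)\\
&\le\big(\|\zeta-\zeta_0\|_{\max}+1/\epsilon\big)\,K_1\cdots K_n .
\end{aligned}
$$

By Lemma 2, the right side is summable outside a null set that does not depend on $\zeta$. Taking $\zeta=\zeta_0$ shows that $F^{(n)}(\zeta_0)$ is a Cauchy sequence. Taking $\zeta$ arbitrary shows that $F^{(n)}(\zeta)$ has the same limit. □

### 4.3 The main theorem

The four items below follow the order of [14, Theorem 10]. The variable $Y_k$ plays the role of $T_\infty$. We call the sequence $(G_t)$ *reversible* if $(G_0,\dots,G_t)\sim(G_t,\dots,G_0)$ for all $t\ge 0$, where $\sim$ denotes equality in law.

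**Theorem 4** *Let $k\in\{1,\dots,w\}$, and assume A and B. Then:*

1. *The limits $T_{k,\infty}=\lim_{t\to\infty}T_{k,tw}(\zeta)$ and $Y_k=\lim_{t\to\infty}S_{k-tw,tw}(\zeta)$ exist $P$-a.s. and are the same for all $\zeta\in\Theta^w$.*
2. *If the sequence of single blocks $(x_t)$ is stationary, then the laws of $T_{k,\infty}$ and $Y_k$ do not depend on $k$. If $(G_t)$ is reversible, then $T_{k,\infty}\sim Y_k$.*
3. *For every $\zeta\in\Theta^w$, $S_{k,tw}(\zeta)\to Y_k$ in distribution, and $S_{k,w}(Y_k)\sim Y_k$.*
4. *The sequence $S_{k,tw}(Y_k)$, $t\ge0$, is stationary and ergodic.*

*Proof* Apply Lemma 3 to $G_0$ with the shift $\tau$, and to $G_{-1}$ with the shift $\tau^{-1}$. This gives item 1.

Shifting the data by $\tau^t$ turns $S_{k-tw,tw}(\zeta)$ into $S_{k,tw}(\zeta)$. The two therefore have the same law, and $S_{k,tw}(\zeta)\to Y_k$ in distribution. By continuity of $G_0$,

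$$
G_0(Y_k)=\lim_{t\to\infty}G_0\circ G_{-1}\circ\dots\circ G_{-t}(\zeta)=Y_k\circ\tau\qquad P\text{-a.s.},
$$

which completes item 3.

Iterating this identity gives $S_{k,tw}(Y_k)=Y_k\circ\tau^t$. This sequence is stationary because $\tau$ preserves $P$. It is ergodic because each of its shift-invariant events is $\tau$-invariant. This is item 4.

For item 2, a shift of the data by one block turns each iteration at position $k$ into the corresponding iteration at $k+1$. If $(x_t)$ is stationary, this shift preserves laws. If $(G_t)$ is reversible, then $T_{k,tw}(\zeta)\sim S_{k,tw}(\zeta)$, and we let $t\to\infty$. □

By Sections 3.1 and 3.2, neither condition in item 2 can be dropped. Both hold when $w=1$ and the blocks are independent and identically distributed.

Table 1 of [14] describes the backward iteration in a second way, by reversing the order of the single blocks. This is the iteration from the past for the time-reflected data. If the data are stationary and reversible, reflection preserves their law, so this iteration converges $P$-a.s. to a variable with the law of $Y_k$, for every $w$.

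There remains the integrability of the limit, which fails in general by Section 3.3. It is immediate when $\Theta$ is bounded, as it is for frequency spectra. For unbounded $\Theta$, the usual drift argument applies; compare [4, Theorem 4] and [9, Proposition 2].

**Lemma 5** *Assume A and B, and that $f_t$ is Lipschitz with constant $A_t$. Suppose there are $a\in\Theta$, $\rho<1$ and $c<\infty$ such that, for all $t$,*

$$
\mathbb E(A_t\mid x_s,\ s<t)\le\rho,\qquad \mathbb E(\|f_t(a)-a\|)\le c .
$$

*Then $\mathbb E(\|Y_k\|_{\max})\le\|a\|+wc/(1-\rho)$.*

*Proof* Start the recursion (1) from $\theta_{k-tw,w}=(a,\dots,a)$. Each $\theta_i$ is a function of $x_s$, $s\le i$, so

$$
\mathbb E(\|f_{i+1}(\theta_i)-a\|)\le\rho\,\mathbb E(\|\theta_i-a\|)+c .
$$

By (1) and induction, $\mathbb E(\|\theta_i-a\|)\le c/(1-\rho)$ for all $i$. Bounding the maximum over a window by the sum gives

$$
\mathbb E(\|S_{k-tw,tw}(a,\dots,a)\|_{\max})\le\|a\|+\frac{wc}{1-\rho}.
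$$

Let $t\to\infty$ and apply Fatou's lemma. □
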